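# Last-Iterate Rates in Harmonic Games: Extrapolation with Private Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolated follow-the-regularized-leader (FTRL+) approaches the set of Nash equilibria of every harmonic game, provided that the players observe exact payoff vectors and tune their learning rates to the game. Last-iterate rates are known only under a nondegeneracy condition, with instance-dependent constants. We give an uncoupled variant that needs no tuning and has a uniform last-iterate rate in all harmonic games. In every round $t$, the root mean square Nash gap is at most $\mathrm{poly}(\kappa)\,t^{-1/2+o(1)}$ with exact payoff vectors, and at most $\mathrm{poly}(\kappa)\,t^{-1/4+o(1)}$ with noisy bandit feedback. Here $1/\kappa$ is the smallest weight of the normalized harmonic measure; in uniform harmonic games, $\kappa$ is the total number of actions. In both models, play also converges almost surely to the equilibrium set. FTRL+ itself has no uniform rate, even for three players and bounded $\kappa$. The main device is that each player updates with a privately drawn period.

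## 1. Introduction

Up to strategic equivalence, every finite game is the sum of a potential game and a harmonic game [1, 6]. The harmonic part describes conflicting interests. Two-player zero-sum games with a fully mixed equilibrium are harmonic. With three or more players, however, the payoff field of a harmonic game can be nonlinear and non-monotone, and its equilibrium set need not be convex.

Legacci, Mertikopoulos, Papadimitriou, Piliouras and Pradelski [14, Theorem 4] proved that FTRL+ converges to the equilibrium set of every harmonic game. Their theorem gives no rate, assumes exact payoff vectors, and requires learning rates that depend on the harmonic measure. They posed all three points as open problems.

Lazarsfeld et al. [13] have since proved a linear rate for optimistic and extragradient FTRL. They assume exact feedback, tuned learning rates, and a nonsingular Jacobian at every reachable equilibrium, and their contraction factor depends on the instance. Without nondegeneracy, the available quantitative results concern the best iterate [3, 18] or centralized computation [2]. This leaves the following question.

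> *Can uncoupled players guarantee a rate for the strategies they actually play, in every harmonic game, even if they see only their own rewards?*

We answer it as follows, with $\kappa$ as in the abstract.

1. With exact payoff vectors, the root mean square Nash gap in round $t$ is at most $\mathrm{poly}(\kappa)\,t^{-1/2+o(1)}$, for every $t$. This is the exponent that optimistic gradient attains in monotone games [5, 10].
2. With bandit feedback, the bound is $\mathrm{poly}(\kappa)\,t^{-1/4+o(1)}$. This is the exponent obtained by Fiegel et al. [7, 8] for two-player zero-sum games, here for any number of players.
3. In both models, play converges almost surely to the equilibrium set, and no parameter depends on the payoffs or on the harmonic measure.
4. Some change to FTRL+ is necessary: it has no uniform rate on $2\times2\times2$ harmonic games with $\kappa\le16$.

Several ingredients come from earlier work. The update is optimistic FTRL [16, 17], with an adaptive learning rate as in [11] and extra optimism to offset a delay as in [12]. Bounding the squared path length through a nonnegative sum of regrets follows [3] and, for harmonic games, [14]. Random-iterate guarantees are standard in nonconvex optimization [9], and Fiegel et al. [7] obtain last-iterate bounds from a seed shared by the players. Our change of measure is the composition bound for the Gaussian mechanism [15].

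The new step is to use *independent* random update periods, together with an exact symmetry under rescaling of time, to turn an integral bound into a bound at every time.

## 2. Preliminaries

### 2.1. Finite games and feedback

There are $N\ge2$ players. Player $i$ has $A_i\ge2$ actions, a simplex $\mathcal X_i$ of mixed strategies, and a payoff function $u_i$ with values in $[0,1]$, extended multilinearly to $\mathcal X=\prod_i\mathcal X_i$. Write $v_i(x)=(u_i(\alpha;x_{-i}))_\alpha$, $v=(v_i)_i$, and
$$\operatorname{Gap}(x)=\max_i\max_{\pi\in\mathcal X_i}\langle v_i(x),\pi-x_i\rangle\in[0,1].$$
This function is continuous and vanishes exactly at the Nash equilibria.

Unmarked norms are Euclidean, $\mathbf 1_\alpha$ is a coordinate vector, and $\Pi$ is the orthogonal projection onto vectors whose coordinates sum to zero. Products and quotients of vectors are coordinatewise.

In round $t=1,2,\dots$, the players choose a mixed profile $X_t$. The regret of player $i$ is
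$$\operatorname{Reg}_i(T)=\max_{\pi\in\mathcal X_i}\sum_{t\le T}\langle v_i(X_t),\pi-X_{i,t}\rangle .$$
We consider two feedback models.

- **Exact feedback.** Player $i$ observes $v_i(X_t)$.
- **Bandit feedback.** The players draw their actions independently from $X_t$. Player $i$ observes only their own action $\alpha_i$ and a reward in $[0,1]$. Given the past and the drawn profile $\alpha$, the reward has a law depending only on $(i,\alpha)$, with mean $u_i(\alpha)$.

In the bandit model, the *record* of player $i$ is the reward times $\mathbf 1_{\alpha_i}$. We represent a record at profile $x$ as $F_i(x,\omega)\in[0,1]^{A_i}$, where $\omega$ is a uniform random seed. Its mean is $x_i\,v_i(x)$.

### 2.2. Harmonic games

**Definition 1** ([1, 14]). A game is *harmonic* if there are weights $\mu_{i\beta}>0$ such that, at every pure profile $\alpha$,
$$\sum_i\sum_\beta\mu_{i\beta}\,[u_i(\alpha)-u_i(\beta;\alpha_{-i})]=0 .$$

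Normalize $\sum_{i,\beta}\mu_{i\beta}=1$, and put
$$m_i=\sum_\beta\mu_{i\beta},\qquad q_i=\mu_i/m_i,\qquad \kappa=1/\min_{i,\beta}\mu_{i\beta}.$$
Averaging the definition over $\alpha\sim x$ gives the identity of [14, Appendix A]:
$$\sum_i m_i\langle v_i(x),q_i-x_i\rangle=0\qquad\text{for all }x\in\mathcal X. \tag{1}$$
Conversely, (1) implies that the game is harmonic with weights $m_iq_i$.

We have $m_i\ge1/\kappa$, $q_{i\beta}\ge1/\kappa$ and $4\le2N\le\sum_iA_i\le\kappa$. Each coordinate of $v$ is $1$-Lipschitz in the $\ell^1$ norm, so
$$\|v(x)\|\le\sqrt\kappa,\qquad\|v(x)-v(x')\|\le\kappa\|x-x'\|. \tag{2}$$

Throughout, $c$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le\kappa^cb$. In $L^p$ estimates, $c$ may depend on $p$. These estimates are used for only finitely many $p$.

## 3. Continuous-time analysis: A rate from rescaling time

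We first describe a process in continuous time $s\ge0$. Section 4 implements it in rounds.

**Clocks.** At the start, each player independently draws a *period* $\tau_i$ uniformly from $[1,2]$. Fix a function $\psi:\mathbb R\to[0,1]$ that vanishes outside $[-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\psi(u-k)=1$. In particular, $\int\psi=1$. Player $i$ computes *base strategies* $x_{i,0},x_{i,1},\dots$ and plays
$$x_i(s)=\sum_{k\ge0}\psi_{i,k}(s)\,x_{i,k},\qquad\psi_{i,k}(s)=\psi(s/\tau_i-k). \tag{3}$$
The *window* of stage $k$ is $[(k-1)\tau_i,(k+1)\tau_i)$. When the window of a stage $k\ge1$ closes, the player forms a signal $g_{i,k}$ whose coordinates sum to zero.

**Update.** We use the inverse barrier and its choice map,
$$h(x)=\sum_\alpha\frac1{x_\alpha},\qquad Q(y)=\operatorname*{arg\,max}_{x\in\mathcal X_i}\{\langle y,x\rangle-h(x)\}.$$
Omit the player index, let $g_k=0$ for $k\le0$, and set
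$$y_k=\sum_{l\le k}g_l,\qquad e_k=g_k+g_{k-1}-2g_{k-2},\qquad\Lambda_k=\Big(1+\sum_{l\le k}\|e_l\|^2\Big)^{1/2}.$$
The base strategies are
$$x_k=Q\Big(\frac{y_{k-2}+2g_{k-2}}{\Lambda_{k-2}}\Big)=Q\Big(\frac{y_k-e_k}{\Lambda_{k-2}}\Big). \tag{4}$$
Stage $k-2$ closes when stage $k$ opens, so $x_k$ is available when it is needed.

**Signals.** Let $B_k=\lceil k\log^2(k+2)\rceil$, so that $\sum_k1/B_k<\infty$. In stage $k$, player $i$ takes a measurement $a_{i,k}$ and forms the *statistic*
$$z_{i,k}=a_{i,k}+\sigma_{i,k}\xi_{i,k},\qquad\sigma_{i,k}^2=A_iN^3/B_k. \tag{5}$$
The $\xi_{i,k}$ are independent, privately drawn standard Gaussian vectors. The remaining choices depend on the feedback.

*Exact feedback.* Let $\chi$ be the distribution function whose density on $(0,1)$ is proportional to $e^{-1/u}e^{-1/(1-u)}$. Take $\psi(u)=\chi(u+1)-\chi(u)$ and
$$a_{i,k}=\frac1{\tau_i}\int\psi_{i,k}(s)\,v_i(x(s))\,ds,\qquad g_{i,k}=\Pi z_{i,k}. \tag{6}$$

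*Bandit feedback.* Take $\psi$ to be the indicator of $[-1,0)$, so that $x_i(s)=x_{i,k}$ on $[(k-1)\tau_i,k\tau_i)$. Divide this interval into $B_k$ equal *cells*, with left endpoints $\theta_{i,k,l}$. With independent seeds $\omega_{i,k,l}$, take
$$a_{i,k}=\frac1{B_k}\sum_{l=1}^{B_k}F_i\big(x(\theta_{i,k,l}),\omega_{i,k,l}\big),\qquad g_{i,k}=\Pi\big(z_{i,k}/x_{i,k}\big). \tag{7}$$

The profile $x(s)$ depends only on stages that have closed by time $s$. Hence each measurement depends only on its own seeds and on the statistics of stages that close strictly earlier. This defines the process by induction on closing times.

**Theorem 1.** *In every harmonic game, under either (6) or (7), $x(s)$ converges almost surely to the set of Nash equilibria, and*
$$\mathbb E\big[\operatorname{Gap}(x(s))^2\big]\le\frac{\kappa^c}{1+s}\qquad\text{for all }s\ge0 .$$

The proof, in Appendix C, has two parts. First, for fixed periods, (1) implies that $\int_0^\infty\operatorname{Gap}(x(s))^2ds$ has bounded expectation. This limits the total length of excursions from equilibrium, but allows them to occur arbitrarily late.

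Second, multiplying all periods by $\gamma$ replays the same trajectory at a different speed. For $1\le\gamma\le1+1/N$, the rescaled periods stay in a box of volume at most $e^2$. The expected squared gap at time $s$ is therefore controlled by its average over $[s,s+s/N]$.

## 4. Discrete-time analysis: Uniform rates with exact and bandit feedback

### 4.1. FTRL+ has no uniform rate

With a choice map $Q$, a learning rate $\eta$ and a coefficient $\lambda\in[0,1]$, the method FTRL+ of [14] is
$$y_{n+1/2}=y_n+\eta\,[\lambda v(x_n)+(1-\lambda)v(x_{n-1/2})],\qquad y_{n+1}=y_n+\eta\,v(x_{n+1/2}).$$
Here $x=Q(y)$ at every index and $y_{1/2}=y_1=0$.

**Proposition 1.** *Let three players with two actions each run FTRL+ with a common strongly convex regularizer that is symmetric in the two actions. For every $\lambda\in[0,1]$ and every sufficiently small $\eta>0$,*
$$\limsup_{n\to\infty}\ \sup_\Gamma\ \operatorname{Gap}(x_n)>0,$$
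*where $\Gamma$ ranges over the $2\times2\times2$ harmonic games with $\kappa\le16$.*

Cai et al. [4] proved an analogous statement for optimistic FTRL in zero-sum games, using equilibria that approach the boundary. In our example (Appendix A), $\kappa$ stays bounded and the orbit lingers near an unstable equilibrium.

### 4.2. Implementation in rounds

Place $L_n$ equally spaced rounds in $[n-1,n)$, starting at $n-1$, for each $n\ge1$. Let $s_t$ be the time of round $t$. The players use $X_t=x(s_t)$. They keep (3)–(5) and the formulas for $g_{i,k}$, and change only the measurements.

*Exact feedback.* Fix an integer $K$ such that $2\sup|\chi^{(r)}|\le K^r(r!)^2$ for all $r\ge1$ (see Appendix D.1). Set
$$r_n=\lceil\log_2B_n\rceil,\qquad L_n=2KNr_n^2 .$$
In (6), replace $v_i(x(s))$ by the value at $s$ of its Lagrange interpolant through the $r_k$ rounds of the window nearest to $s$. Break ties in favor of earlier rounds.

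*Bandit feedback.* Set $L_n=NB_n$. In (7), replace the record at time $\theta_{i,k,l}$ by the record of the first round $t\equiv i\pmod N$ with $s_t\ge\theta_{i,k,l}$.

We call this method *FTRL with private clocks*. A player needs to know only their own action set, $N$, the round number and, with bandit feedback, their own index.

### 4.3. Analysis and results

Our main result is the following.

**Theorem 2.** *There is an absolute constant $c$ with the following property. If all players of a harmonic game follow FTRL with private clocks, then $X_t$ converges almost surely to the set of Nash equilibria, and for every $t\ge1$,*
$$\mathbb E\big[\operatorname{Gap}(X_t)^2\big]\le\kappa^c\,e^{c\sqrt{\log t}}\cdot\begin{cases}t^{-1}&\text{with exact feedback},\\ t^{-1/2}&\text{with bandit feedback}.\end{cases}$$

The same dynamics have small individual regret.

**Theorem 3.** *In the setting of Theorem 2, for every player $i$ and every $T\ge1$,*
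$$\mathbb E[\operatorname{Reg}_i(T)]\le\kappa^c\log^2(T+2)\cdot\begin{cases}1&\text{with exact feedback},\\ \sqrt T&\text{with bandit feedback}.\end{cases}$$

The grid of rounds breaks the symmetry used for Theorem 1. Comparing discrete and continuous trajectories directly is difficult, because unstable equilibria amplify small errors. We compare their *laws* instead.

Discretization changes a stage-$k$ measurement by order $1/B_k$, whereas the noise in (5) has order $1/\sqrt{B_k}$. The squared ratios are summable. As a result, the whole discrete trajectory has a density with respect to the continuous one, and every moment of this density is finite. Appendix D gives the proofs.

## 5. Concluding remarks

Theorem 2 supplies a rate, allows bandit feedback and removes tuning, on the full class of games covered by [14]. It does so for a modified method with one particular regularizer. With exact feedback, its regret bound is polylogarithmic, whereas that of [14] is constant. On a fixed nondegenerate game, the linear rate of [13] is eventually faster.

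The bound holds in expectation at each round. It does not exclude rare late excursions along a single run, and we do not claim that its exponents are optimal. We leave open whether similar rates can hold with high probability for all rounds simultaneously, and whether the dependence on $\kappa$ can be replaced by a dependence on the number of actions alone.

## Appendix A. Harmonic games with late excursions

*Proof of Proposition 1.* Identify a strategy with the probability of the first action. As a function of the score difference, the choice map is a nondecreasing $\ell$-Lipschitz function $\varphi$, for some $\ell>0$. It satisfies $\varphi(0)=1/2$, and its range contains $(0,1)$. Let $\eta\le1/\ell$. Choose $\bar Y$ with $\varphi(\bar Y)=3/4$, and then $\delta\in(0,1/8]$ with
$$\ell\,(16\delta\bar Y+4\eta\delta^2)\le1/8 .$$

For $0<\varepsilon<\delta$, let $q=(\frac12-\varepsilon,\frac12-\varepsilon,\frac14)$ and $w=x-q$, and define
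$$u_1=u_2=\tfrac12+w_1w_2w_3,\qquad u_3=\tfrac12-w_1w_2w_3 .$$
These payoffs lie in $[0,1]$. Identity (1) holds with $m=(\frac14,\frac14,\frac12)$, and $\kappa\le16$.

By symmetry, $w_1=w_2$ along the orbit. The payoff differences of players 1 and 3 are then $w_1w_3$ and $-w_1^2$. Denote their score differences by $Y$ and $Y'$.

Call a state *admissible* if $\varepsilon\le w_1\le2\delta$ and $1/8\le w_3\le1/4$. The initial state is admissible. Suppose that all states up to the integer index $n$ are admissible and that $w_{1,n}\le\delta$. Then $0\le Y_n\le\bar Y$. Admissible states satisfy $w_1^2\le16\delta w_1w_3$, so $-16\delta\bar Y\le Y_n'\le0$.

Each of the states $n+1/2$ and $n+1$, taken in turn, is obtained by adding to $(Y_n,Y'_n)$ a vector in $[0,\eta\delta/2]\times[-4\eta\delta^2,0]$. By the choice of $\eta$ and $\delta$, both are admissible. Moreover, $Y_{n+1}\ge Y_n+\eta\varepsilon/8$.

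Hence there is a first integer $\nu$ with $w_{1,\nu}>\delta$, and that state is admissible. There, player 1 gains $(1-x_1)w_1w_3\ge\delta/32$ by switching to the first action. For $\varepsilon=0$ the initial state is stationary, and each iterate is continuous in $\varepsilon$. Thus $\nu\to\infty$ as $\varepsilon\to0$. ∎

## Appendix B. Basic properties of the update rule

This appendix concerns one player with $A$ actions and an arbitrary sequence of signals whose coordinates sum to zero. Put
$$P_n=\sum_{k=1}^n\|x_k-x_{k-1}\|^2,\qquad\rho_n=\max_{0\le k\le n}\max_\alpha\frac1{x_{k,\alpha}} .$$

**Lemma B.1.** *For every $n\ge0$ and every fully mixed $\pi$:*

*(a)* $\ \sum_{k=1}^n\langle g_k,\pi-x_k\rangle+P_n/4\le(h(\pi)+6)\Lambda_n$;

*(b)* $\ \rho_n^2\le A^2+8\max_{k\le n-2}\|y_k\|$;

*(c)* $\ \big(\sum_{k=1}^n\|g_k\|^2\big)^{1/2}\le\Lambda_n\big(2+2\rho_n^3\sqrt{P_n}+\sqrt A\,\rho_n^2\big)$.

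*Proof.* (a) The function $h$ is positive and $2$-strongly convex on the open simplex. Let $\tilde x_k$ maximize $\Phi_k=\langle y_k,\cdot\rangle-\Lambda_{k-1}h$. By (4), $x_k$ maximizes $\Psi_k=\Phi_{k-1}+\langle g_k-e_k,\cdot\rangle$. Also, $\Phi_k\le\Psi_k+\langle e_k,\cdot\rangle$. Strong concavity of $\Psi_k$ and of $\Phi_{k-1}$ gives
$$\Phi_k(\tilde x_k)-\Phi_{k-1}(\tilde x_{k-1})\le\langle g_k,x_k\rangle+\langle e_k,\tilde x_k-x_k\rangle-\Lambda_{k-2}\big(\|\tilde x_k-x_k\|^2+\|x_k-\tilde x_{k-1}\|^2\big).$$
Since $\|e_k\|^2\le\Lambda_k^2-\Lambda_{k-2}^2$,
$$\langle e_k,\tilde x_k-x_k\rangle-\frac{\Lambda_{k-2}}2\|\tilde x_k-x_k\|^2\le\min\Big\{\frac{\|e_k\|^2}{2\Lambda_{k-2}},\sqrt2\|e_k\|\Big\}\le3(\Lambda_k-\Lambda_{k-2}).$$
For the last inequality, use the first entry of the minimum if $\Lambda_k\le2\Lambda_{k-2}$, and the second otherwise.

Now sum over $k$. The terms $3(\Lambda_k-\Lambda_{k-2})$ total at most $6\Lambda_n$. Since $\tilde x_0=x_0$ and $\Lambda_k\ge1$, the remaining negative terms total at most $-P_n/4$. Finally, $\Phi_0\le0$ and $\Phi_n(\tilde x_n)\ge\langle y_n,\pi\rangle-\Lambda_nh(\pi)$.

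(b) If $x=Q(y)$, then $y_\alpha+x_\alpha^{-2}$ does not depend on $\alpha$. Some coordinate of $x$ is at least $1/A$, so $x_\alpha^{-2}\le A^2+\sqrt2\|y\|$. Apply this with $y=(3y_{k-2}-2y_{k-3})/\Lambda_{k-2}$.

(c) The same optimality condition reads $y_k-e_k=\Lambda_{k-2}\Pi\nabla h(x_k)$. Subtracting consecutive instances gives
$$g_k=e_k-e_{k-1}+\Lambda_{k-2}\Pi[\nabla h(x_k)-\nabla h(x_{k-1})]+(\Lambda_{k-2}-\Lambda_{k-3})\Pi\nabla h(x_{k-1}).$$
Since $\Lambda_{k-2}-\Lambda_{k-3}\le\|e_{k-2}\|$, for $k\le n$ we get
$$\|g_k\|\le\|e_k\|+\|e_{k-1}\|+2\Lambda_n\rho_n^3\|x_k-x_{k-1}\|+\sqrt A\,\rho_n^2\|e_{k-2}\|.$$
Minkowski's inequality completes the proof. ∎

## Appendix C. Continuous-time analysis

In Sections C.1 and C.2, the periods are fixed and may be anywhere in $[1,3]^N$. We use the Burkholder–Davis–Gundy inequality: for martingale differences $D_k$ and $p\ge2$,
$$\Big\|\max_n\Big|\sum_{k\le n}D_k\Big|\Big\|_{L^p}\le C_p\Big\|\Big(\sum_kD_k^2\Big)^{1/2}\Big\|_{L^p}. \tag{BDG}$$

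### C.1. Decomposition of the signals

For $k\ge1$, write
$$g_{i,k}=\bar g_{i,k}+b_{i,k}+U_{i,k},\qquad\bar g_{i,k}=\frac1{\tau_i}\int\psi_{i,k}(s)\,\Pi v_i(x(s))\,ds .$$
With exact feedback, take $b_{i,k}=0$, $\zeta_{i,k}=\sigma_{i,k}\xi_{i,k}$ and $U_{i,k}=\Pi\zeta_{i,k}$. With bandit feedback, let $\hat v_{i,k}=B_k^{-1}\sum_lv_i(x(\theta_{i,k,l}))$ and take
$$b_{i,k}=\Pi\hat v_{i,k}-\bar g_{i,k},\qquad\zeta_{i,k}=z_{i,k}-x_{i,k}\hat v_{i,k},\qquad U_{i,k}=\Pi(\zeta_{i,k}/x_{i,k}).$$
In the bandit case, each opponent switches at most three times during $[(k-1)\tau_i,k\tau_i)$. So $x(s)$ is constant on all but at most $3N$ cells, and $\|b_{i,k}\|\le3N\sqrt{A_i}/B_k$. In both cases,
$$\sum_{i,k}\|b_{i,k}\|\lesssim1,\qquad\|U_{i,k}\|\le\rho_{i,k}\|\zeta_{i,k}\|. \tag{C.1}$$

Attach each seed $\omega_{i,k,l}$ to the time $\theta_{i,k,l}$, and each $\xi_{i,k}$ to the time $(k-1)\tau_i$. Then $x(s)$ is determined by the variables attached to times strictly before $s$. Let $\mathcal F_{i,k}$ be generated by all players' variables attached to times strictly before $k\tau_i$. Then $x_{i,k}$ is $\mathcal F_{i,k-1}$-measurable, $\zeta_{i,k}$ is $\mathcal F_{i,k}$-measurable, and $\mathbb E[\zeta_{i,k}\mid\mathcal F_{i,k-1}]=0$.

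Each coordinate of $\zeta_{i,k}$ is a Gaussian of variance $\sigma_{i,k}^2$ plus, in the bandit case, an average of $B_k$ martingale differences bounded by $1$. By (BDG), its $L^p$ norm is $\lesssim B_k^{-1/2}$. Minkowski's inequality then gives, for every fixed $p\ge2$,
$$\|Z\|_{L^p}\lesssim1,\qquad\text{where }Z^2=\sum_{i,k}\|\zeta_{i,k}\|^2. \tag{C.2}$$

Finally, $\|g_{i,k}\|\le\rho_{i,k}\|z_{i,k}\|$. By Lemma B.1(b) and induction on $k$, every $g_{i,k}$ and $\rho_{i,k}$ has finite moments of all orders.

### C.2. The integral bound

Define
$$G_i(s;\pi)=\int_0^s\langle v_i(x(u)),\pi-x_i(u)\rangle\,du,\qquad G^*=\sup_{i,s,\pi}|G_i(s;\pi)| .$$

**Proposition C.1.** *Uniformly over $\tau\in[1,3]^N$,*
$$\mathbb E\int_0^\infty\operatorname{Gap}(x(s))^2\,ds\lesssim1,\qquad\mathbb E[(G^*)^2]\lesssim1 .$$
*Moreover, $\operatorname{Gap}(x(s))\to0$ almost surely.*

*Proof.* Fix a horizon $S$. No constant below depends on it. Let $n_i(s)=\max\{0,\lfloor s/\tau_i\rfloor-1\}$ be the number of stages $k\ge1$ that player $i$ has closed by time $s$, and let $n_i=n_i(S)$. Put
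$$\Lambda=\max_i\Lambda_{i,n_i},\quad\rho=\max_i\rho_{i,n_i},\quad P=\sum_iP_{i,n_i},\quad W=1+P+\max_i\max_{k\le n_i}\|y_{i,k}\|,$$
$$M=\sum_{i,\alpha}\max_{n\le n_i}\Big|\sum_{k=1}^n\langle U_{i,k},\mathbf 1_\alpha-x_{i,k}\rangle\Big| .$$
Lemma B.1(b) gives $\rho^2\lesssim W$.

*Step 1: Using the harmonic identity.* Insert (3) into the factor $\pi-x_i(u)$ in $G_i(s;\pi)$. Each stage $1\le k\le n_i(s)$ contributes $\tau_i\langle\bar g_{i,k},\pi-x_{i,k}\rangle$. The only other contributions come from stages $0$, $n_i(s)+1$ and $n_i(s)+2$, and each is at most $3$ in absolute value. By (C.1), for all $s\le S$ and $\pi\in\mathcal X_i$,
$$\Big|G_i(s;\pi)-\tau_i\sum_{k=1}^{n_i(s)}\langle g_{i,k},\pi-x_{i,k}\rangle\Big|\lesssim1+M. \tag{C.3}$$

Let $y=y_{i,n_i(s)}$. Apply Lemma B.1(a) with $\pi=q_i+y/(2\kappa\|y\|)$, or with $\pi=q_i$ if $y=0$. This is a strategy with all coordinates at least $1/(2\kappa)$, so $h(\pi)\le2\kappa^2$. Thus
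$$\sum_{k=1}^{n_i(s)}\langle g_{i,k},q_i-x_{i,k}\rangle+\frac{\|y_{i,n_i(s)}\|}{2\kappa}+\frac{P_{i,n_i(s)}}4\le(2\kappa^2+6)\Lambda. \tag{C.4}$$
By (1), $\sum_im_iG_i(s;q_i)=0$. Multiply (C.4) by $m_i\tau_i$, sum over $i$, and use (C.3). Letting $s$ range over $[0,S]$ gives
$$W\lesssim\Lambda+M. \tag{C.5}$$

*Step 2: Bounding the prediction errors.* Let $d_{i,k}$ be the diameter of the set of values of $v(x(s))$ for $s\ge0$ in $[(k-2)\tau_i,(k+1)\tau_i]$.

On this interval, each $x_j(s)$ lies in the convex hull of at most $12$ consecutive base strategies. Their indices are at most $n_j+2$ when $k\le n_i$. For fixed $i$, each base strategy occurs for at most $10$ values of $k$. The two increments of player $j$ beyond stage $n_j$ have norm at most $\sqrt2$. By (2) and Cauchy–Schwarz,
$$\sum_{k=1}^{n_i}d_{i,k}^2\lesssim1+P. \tag{C.6}$$

We have $\|\bar g_{i,1}\|\le\sqrt\kappa$, and $\|\bar g_{i,k}-\bar g_{i,k-1}\|\le d_{i,k}$ for $k\ge2$. Since $e_k=(g_k-g_{k-1})+2(g_{k-1}-g_{k-2})$, (C.1) and (C.6) give
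$$\Lambda^2\lesssim1+P+\rho^2Z^2\lesssim W(1+Z)^2. \tag{C.7}$$

*Step 3: Closing the estimates.* By (BDG) and (C.1),
$$\|M\|_{L^p}\lesssim\|\rho Z\|_{L^p}\lesssim\|\sqrt W\,Z\|_{L^p}.$$
Combining this with (C.5), (C.7) and Cauchy–Schwarz yields
$$\|W\|_{L^p}\lesssim\|\sqrt W(1+Z)\|_{L^p}\le\|W\|_{L^p}^{1/2}\,\|1+Z\|_{L^{2p}} .$$
The left side is finite because $S$ is finite. By (C.2), the variables $W$, $\Lambda$ and $M$ therefore have $L^p$ norms $\lesssim1$ for every fixed $p\ge2$.

*Step 4: Bounding the gap.* Lemma B.1(c), (C.7) and $\rho^2\lesssim W$ give
$$\sum_{k=1}^{n_i}\|g_{i,k}\|^2\lesssim W^5(1+Z)^2 .$$
By (C.1), the same bound holds with $\bar g_{i,k}$ in place of $g_{i,k}$. On the window of stage $k$ we have $\|\Pi v_i(x(s))\|\le\|\bar g_{i,k}\|+d_{i,k}$. The partition of unity then gives
$$\int_0^S\|\Pi v_i(x(s))\|^2ds\le9\kappa+6\sum_{k=1}^{n_i}\big(\|\bar g_{i,k}\|^2+d_{i,k}^2\big)\lesssim W^5(1+Z)^2 .$$
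Since $\operatorname{Gap}(x)^2\le2\sum_i\|\Pi v_i(x)\|^2$, taking expectations and letting $S\to\infty$ proves the first claim.

*Step 5: Regret and convergence.* By (C.3) and (C.4), $G_i(s;q_i)\lesssim\Lambda+M$ for every $i$ and $s\le S$. The identity $\sum_im_iG_i(s;q_i)=0$ gives the same bound for $|G_i(s;q_i)|$. By (C.3) again,
$$|G_i(s;\pi)-G_i(s;q_i)|\lesssim W+M .$$
Step 3 and monotone convergence prove the second claim.

Finally, Step 3 shows that $\sum_{i,k}\|x_{i,k}-x_{i,k-1}\|^2<\infty$ almost surely. Hence the oscillation of $x(\cdot)$ on $[s,s+1]$ tends to zero. The function $\operatorname{Gap}$ is uniformly continuous, and $\int_0^\infty\operatorname{Gap}(x(s))^2ds<\infty$ almost surely. Together, these facts imply $\operatorname{Gap}(x(s))\to0$. ∎

### C.3. Proof of Theorem 1

Almost sure convergence follows from Proposition C.1 and compactness of $\mathcal X$.

For the rate, let $x^\tau$ denote the process with periods $\tau$. Keep all seeds and Gaussian vectors fixed, and replace $\tau$ by $\gamma\tau$. The order of the closing times does not change, and $B_k$ and $\sigma_{i,k}$ do not depend on $\tau$. By induction in that order, all measurements and base strategies are unchanged. Thus
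$$x^{\gamma\tau}(\gamma s)=x^\tau(s).$$
Consequently, $f(\tau,s)=\mathbb E[\operatorname{Gap}(x^\tau(s))^2]$ satisfies $f(\tau,s)=f(\gamma\tau,\gamma s)$.

Let $s>0$. Average over $\gamma\in[1,1+1/N]$ and substitute $\tau'=\gamma\tau$, which introduces a factor $\gamma^{-N}\le1$. This gives
$$\int_{[1,2]^N}f(\tau,s)\,d\tau\le N\int_{[1,2+2/N]^N}\int_1^{1+1/N}f(\tau',\gamma s)\,d\gamma\,d\tau'\le\frac{e^2N}s\sup_{\tau'\in[1,3]^N}\int_0^\infty f(\tau',u)\,du .$$
By Proposition C.1, the right side is $\lesssim1/s$. For $s\le1$, use $\operatorname{Gap}\le1$. ∎

## Appendix D. Discrete-time analysis

From now on, $\mathbb E$ refers to the method of Section 4.2 and $\mathbb E'$ to the process of Section 3. In both, the path $x(\cdot)$ is given by (3) for all real $s\ge0$. It is the same function of the periods and the statistics in the two processes.

### D.1. Discretization error

Cauchy's estimate on the disc of radius $u/2$ about $u>0$ gives
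$$\Big|\frac{d^r}{du^r}e^{-1/u}\Big|\le r!\,(2/u)^re^{-2/(3u)}\le3^r(r!)^2 .$$
By Leibniz's rule, the constant $K$ of Section 4.2 exists.

With exact feedback, on $[k\tau_j,(k+1)\tau_j]$ we have
$$x_j(s)=x_{j,k}+\chi(s/\tau_j-k)(x_{j,k+1}-x_{j,k}).$$
Hence $\|x_j^{(r)}(s)\|_1\le K^r(r!)^2$ for all $r\ge0$, whatever the base strategies are. If $\phi$ is the multilinear extension of a function from pure profiles to $[-1,1]$, Leibniz's rule gives
$$\Big|\frac{d^r}{ds^r}\phi(x(s))\Big|\le\sum_{l_1+\dots+l_N=r}\binom r{l_1,\dots,l_N}K^r\prod_j(l_j!)^2\le(NK)^r(r!)^2. \tag{D.1}$$

With bandit feedback, every sampling time $\theta=\theta_{i,k,l}$ is at least $k-1$. From time $k-1$ on, consecutive rounds are at most $1/L_k$ apart. So $[\theta,\theta+1/B_k)$ contains $N$ consecutive rounds, and the round used for $\theta$ lies in the cell of $\theta$.

Different players use different residues modulo $N$. Therefore no round is used twice, whether by one player or by two. We may thus realize the discrete process by writing the record used for $\theta_{i,k,l}$ as $F_i(x(s_t),\omega_{i,k,l})$, with independent seeds as in (7).

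Fix the periods and the seeds $\omega$. In each process, the measurement of stage $(i,k)$ is now a deterministic function of the statistics of stages that close earlier. Call this function $a_{i,k}$ in the discrete process and $a'_{i,k}$ in the continuous one.

**Lemma D.1.** *For every value of the earlier statistics, $\|a_{i,k}-a'_{i,k}\|_\infty\le3N/B_k$.*

*Proof.* Equal statistics give equal paths on the window.

With bandit feedback, the two records of a cell agree whenever $x(s)$ is constant on it. This fails for at most $3N$ cells.

With exact feedback, let $r=r_k$. The window has length at least $2$, its rounds are at most $1/L_k$ apart, and $r/L_k\le1/2$. So the $r$ interpolation nodes lie within distance $r/L_k$ of $s$. By (D.1) and the Lagrange remainder formula, the error in each coordinate is at most
$$(NK)^r\,r!\,(r/L_k)^r\le(NKr^2/L_k)^r=2^{-r}\le1/B_k .$$
Averaging against the probability density $\psi_{i,k}/\tau_i$ preserves this bound. ∎

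### D.2. Comparison of laws

**Proposition D.2.** *Let $\Delta=9\sum_k1/B_k$. For every $p>1$ and every nonnegative measurable functional $f$ of the path $x(\cdot)$,*
$$\mathbb Ef\le e^{(p-1)\Delta/2}\big(\mathbb E'f^{p/(p-1)}\big)^{1-1/p}. \tag{D.2}$$

*Proof.* Condition on the periods and the seeds $\omega$, which have the same law in both processes. List the stages $j=(i,k)$ by closing time, breaking ties by player index. The vectors $\delta_j=(a_j-a_j')/\sigma_j$ depend only on earlier statistics. By Lemma D.1 and (5),
$$\sum_j\|\delta_j\|^2\le\sum_{i,k}\frac{9N^2A_i}{B_k^2}\cdot\frac{B_k}{A_iN^3}=\Delta .$$

Given the earlier statistics, $z_j$ is Gaussian with covariance $\sigma_j^2I$ in both processes. With $\xi_j=(z_j-a_j')/\sigma_j$, the likelihood ratio of the first $n$ statistics is therefore
$$\mathcal L_n=\exp\sum_{j\le n}\Big(\langle\delta_j,\xi_j\rangle-\tfrac12\|\delta_j\|^2\Big).$$
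The same expression with $p\delta_j$ in place of $\delta_j$ has $\mathbb E'$-expectation $1$. It follows that $\mathbb E'\mathcal L_n^p\le e^{p(p-1)\Delta/2}$.

The martingale $\mathcal L_n$ thus converges in $L^p$. Its limit $\mathcal L$ is the density of the discrete law of the whole sequence with respect to the continuous law, and it obeys the same moment bound. Remove the conditioning and apply Hölder's inequality to $\mathbb Ef=\mathbb E'[\mathcal Lf]$. ∎

### D.3. Proof of Theorem 2

Apply (D.2) to the indicator of the event that $\operatorname{Gap}(x(s))$ does not tend to zero. By Theorem 1, this event has probability zero in the discrete process too. Since $s_t\to\infty$, almost sure convergence follows.

Next take $f=\operatorname{Gap}(x(s_t))^2$ and $p=2+\sqrt{\log t}$. We have $f^{p/(p-1)}\le f$ and $1+s_t\le t$. Theorem 1 and (D.2) give
$$\mathbb E[\operatorname{Gap}(X_t)^2]\le\frac{\kappa^c\,e^{(p-1)\Delta/2}\,t^{1/p}}{1+s_t}\lesssim\frac{e^{c\sqrt{\log t}}}{1+s_t}.$$

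Let $n=\lfloor s_t\rfloor+1$, so that $n\le t\le nL_n$. With exact feedback, $L_n\lesssim\log^2(t+2)$. With bandit feedback, $L_n\lesssim n\log^2(t+2)$. In the two cases, respectively,
$$\frac1{1+s_t}\lesssim\frac{\log^2(t+2)}t\qquad\text{and}\qquad\frac1{1+s_t}\lesssim\frac{\log(t+2)}{\sqrt t}.$$
Increasing $c$ absorbs the logarithms. ∎

### D.4. Proof of Theorem 3

Proposition C.1 and (D.2) with $p=2$ give $\mathbb EG^*\lesssim1$. Fix $\pi\in\mathcal X_i$, and let
$$\phi(s)=\langle v_i(x(s)),\pi-x_i(s)\rangle,\qquad n=\lfloor s_T\rfloor+1 .$$
Since $|\phi|\le1$, the rounds in $[n-1,n)$ contribute at most $L_n$ to $\sum_{t\le T}\phi(s_t)$. The earlier rounds contribute
$$\sum_{k<n}L_k\int_{k-1}^k\phi(s)\,ds+\mathrm{Err},$$
where $\mathrm{Err}$ is the quadrature error. Since $L_k$ is nondecreasing, summation by parts bounds the first term by $2L_nG^*$.

*Bandit feedback.* The function $\phi$ is piecewise constant, with at most $N$ jumps inside each unit interval. Thus $|\mathrm{Err}|\le2Nn\le2L_n$.

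*Exact feedback.* Group the indices $k<n$ into at most $r_n$ blocks on which $r_k=r$ and $L_k=L$ are constant. Consider a block with $J$ rounds, starting at time $s'$. By (D.1), the $l$-th derivative of $u\mapsto\phi(s'+u/L)$ is at most $2^{-l}$ in absolute value for $0\le l\le r$. The Euler–Maclaurin formula of order $r$, whose coefficients and remainder kernel are bounded by $1$, bounds the error on this block by $4+J2^{-r}$. Hence
$$|\mathrm{Err}|\le4r_n+\sum_{k<n}L_k/B_k\le cL_n .$$

These bounds are uniform in $\pi$, so $\mathbb E\operatorname{Reg}_i(T)\lesssim L_n$ in both models. With exact feedback, $L_n\lesssim\log^2(T+2)$. With bandit feedback, $T\ge1+n(n-1)/2$ gives $n\le2\sqrt T$, and so $L_n\lesssim\sqrt T\log^2(T+2)$. ∎
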